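# On the Number of Centroids a Federation Needs: A Discrepancy Approach to Push-Based Asynchronous Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid compression restricts the weights of a model to $K$ values. Under non-IID data, a compressed model that suits the average client can be poor for a particular one. We determine, up to constant factors, what it costs to protect all $N$ clients at once. For smooth, nonnegative and possibly nonconvex losses, every model with weights in $[0,1]$ has a $K$-valued replacement that raises the square root of each client's loss by $O(\sqrt{H_N}/K)$. Here $H_N$ measures curvature, and for low-rank Hessians it is at most proportional to $N$, whatever the model size. No similarity between clients is assumed. The bound is optimal for every evenly spaced dictionary, and for learned dictionaries when $K\le N/4$. In the low-rank regime, doubling the federation therefore costs half a bit per weight, whereas exact minimization of the average loss can cost a full bit. The proof extends Spencer's discrepancy theorem from linear to nonconvex functions. An asynchronous push-sum method with centroid messages attains the bound in polynomial time on any fixed strongly connected network.

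## 1 Introduction

Federated learning trains a shared model on data that remain with the clients [2]. Asynchronous decentralized federated learning (ADFL) also dispenses with the server and with waiting. Clients then exchange models frequently, so the size of a model becomes a main cost.

Bai, Dong and Qin [1] address this cost with PushCen-ADFL. A message consists of $K$ centroids and an assignment of weights to them. Messages are combined by push-sum, and a regularizer draws local training toward centroid form. Their experiments report accuracy on each client's own data and its spread across clients. Their theorem concerns only the gradient of the average loss, and it retains additive terms for noise, heterogeneity and compression error.

Three difficulties separate such a theorem from a guarantee for each client. First, the squared compression error is a sum over all $d$ weights, so a bound that does not grow with $d$ needs rounding errors to cancel. Second, they must cancel for every client at once, and compression is known to affect subpopulations unequally [11, 12]. Third, a client's sensitive directions change with the model and are unknown to the other clients. This leads to our question:

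*How many centroids are needed for one model to remain accurate for every client, and can an asynchronous network find that model using centroid messages?*

We answer it with a method that we call FairCen-ADFL. The contributions are as follows.

- **A nonlinear Spencer theorem.** One $K$-valued model nearly preserves $N$ nonconvex losses simultaneously, with no logarithmic factor in $N$ or $d$ (Theorem 1).
- **The optimal number of centroids.** For nonnegative losses, we give matching upper and lower bounds for every curvature profile, with no heterogeneity assumption (Theorem 2).
- **An asynchronous algorithm.** Noisy push-sum SGD on a fixed smooth objective attains the bound. It computes no Hessians and freezes no weights (Theorem 3).
- **A separation.** The best $K$-valued model for the average loss can be worse for one client by a factor of order $\sqrt N$ in root loss (Proposition 4).

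## 2 Related Work

### 2.1 Asynchronous Decentralized FL

Push-sum [3] supports asynchronous optimization on directed graphs [4, 5]. General asynchronous rates and optimal time complexities appear in [6, 7]. We borrow three devices: weighting a step by elapsed time [5], subtracting the quantized value that was sent [8], and mixing quantized models with a small weight [9]. Optimizing for the worst client is the aim of agnostic federated learning [10]. These works do not bound the loss of a final model that must itself be $K$-valued.

### 2.2 Quantized Models

QuIP [13] bounds the rounding error for one quadratic with an incoherent Hessian. Quadratic proxies can fail for the true loss [15]. DiscQuant [14] uses discrepancy theory to round most weights, with a mean-square guarantee for the linearized loss. Ma and Xiao [16] bound the fraction of quantized weights at critical points of a regularized loss. LOTION [17] penalizes curvature-weighted rounding variance. Recent analyses of quantization-aware training retain reconstruction-error or grid terms [18, 19]. Tran et al. [12] bound the harm that pruning does to a group through its gradient norm, its largest Hessian eigenvalue and the size of the perturbation. To our knowledge, no earlier result gives the optimal simultaneous guarantee for many nonconvex losses.

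### 2.3 Discrepancy and Saddle Points

For linear losses, Theorem 1 is Spencer's theorem [20], which was made constructive in [21, 22]. Our smoothed maximum, and the step that neutralizes the most endangered clients, are adapted from the barrier proofs of Pesenti and Vladu [23] and of Bansal, Laddha and Vempala [24]. Concave penalties for integrality are classical [25] and are used in network rounding [26]. That noise escapes saddle points is known, also over networks [27, 28], and our free-energy argument is inspired by [29].

The additional ingredient here is a concave function of the *total* rounding variance. It accommodates changing curvature and replaces a discrepancy walk by a single objective that splits over clients.

## 3 Problem Formulation

Client $i\in\{1,\dots,N\}$ has a loss $f_i\in C^2(\mathbb R^d)$, and $F=\frac1N\sum_i f_i$. A dictionary $c_1<\dots<c_K$, with $K\ge2$, has largest gap $\delta$ and smallest gap $\delta_0$. Write
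$$\Omega=[c_1,c_K]^d,\qquad \mathcal Q=\{c_1,\dots,c_K\}^d,$$
and let $\Pi$ be the projection onto $\Omega$.

Given a full-precision model $w^0\in\Omega$, we seek $\hat w\in\mathcal Q$ with small *worst-client excess*
$$D(\hat w)=\max_i\,\big(f_i(\hat w)-b_i\big).$$
The targets are $b_i=f_i(w^0)$ unless stated otherwise.

For the algorithm, $N\ge2$ clients communicate on a strongly connected directed graph with out-degrees $d_i^+\le d_{\max}$ and diameter $\mathrm{diam}$. Time consists of slots $t=0,1,\dots$. Each client is active at least once in any $\tau$ consecutive slots. A message sent in slot $t$ is consumed at an activation of its receiver in $(t,t+\tau]$. The schedule is otherwise arbitrary, but it is fixed independently of the algorithm's randomness. Clients can read the slot number and never wait for one another.

## 4 Fair Centroid Asynchronous Decentralized Federated Learning

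### 4.1 Overview of FairCen-ADFL

We append one scalar $u$ to the model and write $z=(w,u)$. This scalar serves as a soft ceiling on all excess losses. Client $i$ takes stochastic gradient steps on a function $V_i(z)$ that involves only its own data. The parameters are a step size $\eta$, a mixing weight $\gamma$ and a temperature $T$.

**Algorithm 1 (client $i$).** Initialize $x_i=z^0=(w^0,\theta\sqrt{N/2})$ and $y_i=1$, with $\theta$ as in Section 4.2. At an activation, let $\Delta\le\tau$ be the number of slots since the previous one, counting initially from slot $-1$.

1. For each consumed message $(\tilde z,\sigma)$, add $(\sigma\tilde z,\sigma)$ to $(x_i,y_i)$. Set $z_i=(w_i,u_i)=x_i/y_i$.
2. Draw a stochastic gradient $\hat g$ of $V_i$ at $z_i$ and a standard Gaussian vector $\xi$.
3. Set $\tilde z_i=(\mathrm{Enc}(w_i),u_i)$. Send $(\tilde z_i,\gamma y_i/d_i^+)$ to each out-neighbor.
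4. Update $x_i\leftarrow x_i-\gamma y_i\tilde z_i-\eta\Delta\hat g+\sqrt{2N\eta T\Delta}\,\xi$, and then $y_i\leftarrow(1-\gamma)y_i$.

### 4.2 Centroid Regularization

The construction uses the bounds $h_m$ and $\zeta$ from Section 4.4.1 and a smoothing parameter $a\in(0,1]$.

**Client protection.** Put $\theta=4\delta\zeta$ and $\psi(x)=x+\sqrt{x^2+\theta^2}$. This function is convex, $0<\psi'<2$, and $\psi''=(\psi'(2-\psi'))^{3/2}/\theta$. It satisfies
$$\psi(x)\ge2x_+,\qquad \psi(x)\le\frac{\theta^2}{2|x|}\ \ (x<0),\qquad \psi''\le\frac{(2\psi')^{3/2}}{\theta}.\tag{1}$$

**Rounding variance.** Let $r(x)=(x-c_l)(c_{l+1}-x)$ on $[c_l,c_{l+1}]$, and let $r=0$ outside $[c_1,c_K]$. Inside this range, $r(x)$ is the variance of unbiased rounding, and $x$ lies within $\sqrt{r(x)}$ of a centroid.

To smooth the corners of $r$, define a convex $C^2$ ramp $\varphi$. It vanishes on $(-\infty,0]$, has derivative $3(x/a)^2-2(x/a)^3$ on $[0,a]$, and equals $x-a/2$ for $x\ge a$. Thus $x_+-a/2\le\varphi(x)\le x_+$. Set
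$$R(w)=\sum_{j=1}^d\varphi(r(w_j)).$$

**Penalty strength.** For $1\le k\le d$, define
$$\kappa_k=4h_{\lfloor (k-1)/(4N)\rfloor}+\frac{8\zeta}{\delta\sqrt k}\,\mathbf 1_{\{k\le4N\}},\qquad \rho_k=\frac{k\delta^2}{4}+ad.$$
With $\kappa_{d+1}=0$, let
$$\Psi(x)=\frac a2x+\frac12\sum_{k=1}^d(\kappa_k-\kappa_{k+1})\big(x-\varphi(x-\rho_k)\big).$$
The function $\Psi$ is increasing and concave, $\Psi(0)=0$, and
$$2\Psi'(x)\ge\kappa_k+a\qquad\text{for }x\le\rho_k.\tag{2}$$
The pull toward the centroids is therefore weak while many weights are undecided, and it strengthens as their number falls.

**Local objective.** Client $i$ uses
$$V_i(w,u)=u+N\psi\big(f_i(w)-b_i-u\big)+\Psi(R(w))+W(w),$$
and we write $V=\frac1N\sum_iV_i$. The last term is
$$W(w)=(G+1)\sum_j\big(\varphi(c_1-w_j)+\varphi(w_j-c_K)\big).$$
It vanishes on $\Omega$, so the gradient bound $G$ matters only for the algorithm.

### 4.3 Compression and Buffered Aggregation

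The encoder $\mathrm{Enc}$ moves the two extreme centroids outward if this is needed to cover the entries of $w$. It then rounds each entry at random to an adjacent centroid, without bias. A message consists of $d\lceil\log_2K\rceil$ assignment bits and $K+2$ scalars.

The sender subtracts exactly what it sends, so encoding does not change the network average. Incoming messages can be summed in a single accumulator. Unlike [1], we do not discard older messages, since that would destroy their mass.

### 4.4 Analysis of FairCen-ADFL

#### 4.4.1 Assumptions

**Assumption 1: Curvature profile.** There are numbers $h_0\ge h_1\ge\dots\ge0$, with $h_0>0$, such that for all $i$, $w$ and $m$,
$$\nabla^2f_i(w)\preceq B+E,\qquad B,E\succeq0,\qquad \operatorname{rank}B\le m,\qquad \max_jE_{jj}\le h_m.$$
The matrices $B$ and $E$ may depend arbitrarily on $i$, $w$ and $m$. Every $L$-smooth loss qualifies with $h_m=L$.

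**Assumption 2: Coordinatewise heterogeneity.** For some $\zeta>0$, we have $\|\nabla f_i(w)-\nabla F(w)\|_\infty\le\zeta$ for all $i$ and $w$. This is weaker than the Euclidean bound in [1].

**Assumption 3: Local oracles.** Client $i$ can evaluate $f_i$ and draw conditionally unbiased stochastic gradients with second moment at most $G^2$. The Hessian of $f_i$ has norm at most $L$ and is $L$-Lipschitz.

#### 4.4.2 Curvature of a federation

Define
$$H_N=\sum_{j=0}^{d-1}h_{\lfloor j/N\rfloor}\le\min\{NH_1,\ dh_0\},\qquad \mathcal A=10\,\delta\zeta\sqrt N+2\,\delta^2H_N.$$
If $h_m=0$ for $m\ge m_0$ and $Nm_0\le d$, then $H_N=NH_1\le Nm_0h_0$. We call this the low-rank regime.

#### 4.4.3 Main theorems

**Theorem 1 (One model for every client).** Under Assumptions 1 and 2, for every $w^0\in\Omega$ there is $\hat w\in\mathcal Q$ such that
$$f_i(\hat w)\le f_i(w^0)+10\,\delta\zeta\sqrt N+2\,\delta^2H_N\qquad\text{for all }i.$$

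**Theorem 2 (Optimal number of centroids).** Let $d\ge N$, and fix any profile $(h_m)$.

(a) Suppose the losses are nonnegative and satisfy Assumption 1. For every $w^0\in\Omega$ there is $\hat w\in\mathcal Q$ such that
$$\sqrt{f_i(\hat w)}\le\sqrt{f_i(w^0)}+17\,\delta\sqrt{H_N}\qquad\text{for all }i.$$

(b) For every dictionary, there are $w^0\in\Omega$ and nonnegative quadratics that satisfy Assumption 1 and vanish at $w^0$, such that every $\hat w\in\mathcal Q$ has $\max_i\sqrt{f_i(\hat w)}\ge\delta\sqrt{H_N}/6$.

(c) If $K\le N/4$, there is such an instance with $w^0\in[0,1]^d$ in which every $\hat w\in\mathbb R^d$ with at most $K$ distinct entries has $\max_i\sqrt{f_i(\hat w)}\ge\sqrt{H_N}/(12K)$.

For evenly spaced centroids in $[0,1]$, the optimal worst-case increase in root loss is thus $\Theta(\sqrt{H_N}/K)$. When $K\le N/4$, learning the dictionary improves it by at most a constant factor. In the low-rank regime, a tolerance $\epsilon\le\sqrt{NH_1}$ on an evenly spaced dictionary requires
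$$\log_2K=\tfrac12\log_2N+\log_2\frac{\sqrt{H_1}}{\epsilon}+O(1)$$
bits per weight, and this many suffice.

To state the algorithmic result, let $\epsilon\in(0,1)$ and $p_0=(8\tau d_{\max})^{-(\mathrm{diam}+1)}$. Let $\Gamma\ge2$ be an upper bound on
$$d,\ N,\ \tau,\ p_0^{-1},\ G,\ L,\ h_0,\ \zeta,\ \zeta^{-1},\ |c_1|,\ |c_K|,\ \delta_0^{-1},\ \epsilon^{-1},\ \max_i|f_i(w^0)-b_i|.$$
For an integer $n$, set
$$T=n^{-4},\qquad \gamma=n^{-24},\qquad \eta=n^{-36},\qquad \ell=n^{24},\qquad J=n^{17}.\tag{3}$$
Block $k$ consists of the slots in $[k\ell,(k+1)\ell)$. The term $\Psi(R)$ is switched on from a block $k_0$ onward. Using a shared seed, the clients choose $k^*$ uniformly from $\{k_0+2,\dots,k_0+J+1\}$. At its first activation in block $k^*$, client $i$ outputs the nearest-centroid rounding $\hat w_i\in\mathcal Q$ of $w_i$.

**Theorem 3 (Asynchronous attainment).** Let Assumptions 1–3 hold. There are absolute constants $C_1,C_2$ such that, for $a=\Gamma^{-C_1}$ and any $n\ge\Gamma^{C_2}$, the following statements hold.

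(a) If $b_j=f_j(w^0)$ for all $j$ and $k_0=0$, then $\mathbb E\,D(\hat w_i)\le\mathcal A+\epsilon$ for every $i$.

(b) Suppose the losses are convex, the targets and $w^0\in\Omega$ are arbitrary, and the shared block $k_0$ is uniform on $\{0,\dots,n^{13}-1\}$. Then $\mathbb E\,D(\hat w_i)\le\min_\Omega D+\mathcal A+\epsilon$ for every $i$.

In both cases, all outputs coincide with probability at least $1-\epsilon$, and the run lasts at most $3n^{41}$ slots.

Part (a) compresses a trained nonconvex model, and part (b) trains from scratch. The network affects the running time but not the accuracy $\mathcal A$. Applied to the transformed losses in Appendix C.2, part (a) also attains Theorem 2(a) in expectation, up to $\epsilon$.

## 5 Comparison with Baselines

The comparisons in this section are analytic.

**Independent rounding.** For a quadratic minimized at the center of a cell of width $\delta$, independent stochastic rounding costs $\delta^2\operatorname{tr}(\nabla^2f_i)/8$ in expectation. This can equal $\delta^2dh_0/8$ even at rank one. Theorem 2 then gives $O(\delta^2Nh_0)$ for all clients together.

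For a nonconvex example, suppose each client averages a nonnegative scalar loss of a linear predictor over $m_0$ samples. Let the scalar loss have second derivative at most one, and let the features have entries at most $d^{-1/2}$ in magnitude. Then $H_N\le Nm_0/d$. With $K$ and the weight range fixed, the cost vanishes as the model grows.

**Hessian-based rounding.** Suppose the positive part of each Hessian has eigenvalues at most $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvector entries at most $\mu/\sqrt d$ in magnitude. One may take $h_m=\frac{\mu^2}{d}\sum_{j>m}\lambda_j$, which gives
$$H_1=\frac{\mu^2}{d}\sum_jj\lambda_j\le\frac{\mu^2}{d}\Big(\sum_j\sqrt{\lambda_j}\Big)^2.$$
The right side is the quantity in QuIP's bound for one quadratic [13]. Theorem 1 allows the eigenvectors to vary with both the model and the client.

**Minimizing the average loss.** Even an exact solution of the usual federated objective over $\mathcal Q$ does not protect every client.

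**Proposition 4.** For $d\ge N$, every profile and every dictionary, there are $w^0\in\Omega$ and nonnegative quadratics that satisfy Assumption 1 and vanish at $w^0$, such that every minimizer $\hat w$ of $F$ on $\mathcal Q$ has
$$\sqrt{f_1(\hat w)}\ge\delta\sqrt{NH_N}/16.$$

## 6 Conclusion

In the low-rank regime, the number of centroids needed to protect every client grows as the square root of the number of clients. A smooth objective that splits over clients has the geometry needed to attain this rate, and asynchronous push-sum can optimize it through centroid messages.

The running-time polynomial has a very large degree, so Theorem 3 is not a practical tuning rule, and we report no experiments. The assumptions are global and exclude nonsmooth activations. Upper bounds on the curvature profile must be known. Efficient rates and clients that join after an unbounded delay remain open.

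## A Appendix Overview

Appendix B proves three lemmas: the geometry of $V$, the dynamics of the network average, and a descent inequality. Appendix C deduces the theorems and constructs the lower bounds.

In the algorithmic proofs, $O(\cdot)$ hides factors polynomial in $\Gamma$ and $1/a$ that do not depend on $n$. Put $s=\eta\ell=n^{-12}$, so that
$$s=T^3,\qquad \gamma=1/\ell=s^2,\qquad \eta=s^3.$$
Because $\varphi'(0)=\varphi''(0)=0$, the function $\varphi\circ r$ has a Lipschitz second derivative. Under Assumption 3, there is therefore $\Lambda=O(1)$, with $\Lambda\ge1$, that bounds the gradient norm, the Hessian norm and the Hessian Lipschitz constant of every $V_i$. Its stochastic gradients are unbiased and have second moment $O(1)$. The same statements hold with $\Psi(R)$ switched off.

## B Key Lemmas

### B.1 Lemma 1

**Lemma 1 (Geometry of the objective).** Let Assumptions 1 and 2 hold, and put $C_0=d(\delta^2+\kappa_1)$.

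(i) Everywhere, $0\le\Psi(R)\le\mathcal A-\theta\sqrt{2N}+C_0a$. For $w\in\Omega$ and $u=D(w)+\theta\sqrt{N/2}$,
$$V(w,u)-\Psi(R(w))\le D(w)+\theta\sqrt{2N}.$$

(ii) Everywhere, $V(w,u)\ge D(w)+|u-D(w)|+W(w)$.

(iii) Suppose that $\partial_uV(w,u)\ge-1$ and that $S=\{j:r(w_j)\ge a\}$ is nonempty. There is a unit vector $v$ supported on $S$ such that the second derivative of $V$ in the direction $(v,\langle\nabla F(w),v\rangle)$ is at most $-a$.

*Proof.* **Step 1: values.** We have $0\le R\le d\delta^2/4$ and $x-\varphi(x-\rho_k)\le\rho_k+a/2$. Summation by parts gives
$$\Psi(R)\le\frac{\delta^2}{8}\sum_{k=1}^d\kappa_k+C_0a\le2\delta^2H_N+4\delta\zeta\sqrt N+C_0a.$$
The second inequality uses $\sum_{j<d}h_{\lfloor j/(4N)\rfloor}\le4H_N$ and $\sum_{k\le4N}k^{-1/2}\le4\sqrt N$. Since $\theta\sqrt{2N}\le6\delta\zeta\sqrt N$, the first claim follows.

At the stated value of $u$, each of the $N$ terms $\psi(f_i-b_i-u)$ is at most $\theta/\sqrt{2N}$, by (1). This completes (i). Part (ii) follows from
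$$u+\sum_i\psi(f_i-b_i-u)\ge u+2(D-u)_+=D+|u-D|.$$

**Step 2: the second derivative.** Let $k=|S|$. Write $p_i$ and $p_i'$ for the values of $\psi'$ and $\psi''$ at $f_i(w)-b_i-u$, and put $g_i=\nabla f_i(w)-\nabla F(w)$. The hypothesis on $\partial_uV$ says that $\sum_ip_i\le2$.

On the coordinates in $S$, the Hessian of $R$ is $-2I$ and that of $W$ is zero. Also $R(w)\le\rho_k$. By (2) and $\Psi''\le0$, the second derivative in question is at most
$$\sum_ip_i\,v^\top\nabla^2f_i(w)v+\sum_ip_i'\langle g_i,v\rangle^2-\kappa_k-a\tag{4}$$
for every unit vector $v$ supported on $S$.

**Step 3: removing the sensitive directions.** Let $m=\lfloor(k-1)/(4N)\rfloor$, and take $B_i,E_i$ from Assumption 1. Let $I$ consist of the $\min\{N,\lfloor k/4\rfloor\}$ clients with the largest $p_i$. Consider the subspace
$$\mathcal U=\{v\in\mathbb R^S:\ B_iv=0\text{ for all }i,\ \ \langle g_i,v\rangle=0\text{ for }i\in I\}.$$
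There are at most $Nm+k/4\le k/2$ independent constraints, so $\dim\mathcal U\ge k/2$. On $\mathcal U$, the two sums in (4) total at most $v^\top E^*v$, where
$$E^*=\sum_ip_iE_i+\sum_{i\notin I}p_i'\,g_ig_i^\top\succeq0.$$

**Step 4: averaging over the remaining directions.** If some client lies outside $I$, then $k<4N$, and every such client has $p_i\le2/(\lfloor k/4\rfloor+1)\le8/k$. By (1),
$$\sum_{i\notin I}p_i'\le\frac{2^{3/2}}{\theta}\sqrt{\frac8k}\sum_ip_i\le\frac{16}{\theta\sqrt k}.$$
Every diagonal entry of $E^*$ is therefore at most
$$2h_m+\frac{16\zeta^2}{\theta\sqrt k}\mathbf 1_{\{k\le4N\}}=\frac{\kappa_k}{2}.$$
Since $E^*\succeq0$, its trace on $\mathcal U$ is at most $k\kappa_k/2$. Some vector in an orthonormal basis of $\mathcal U$ thus has $v^\top E^*v\le\kappa_k$. Substituting it in (4) proves (iii). ∎

### B.2 Lemma 2

A message $(\tilde z,\sigma)$ has numerator $\sigma\tilde z$ and mass $\sigma$. Let $\bar z^t$ be $1/N$ times the total numerator at the start of slot $t$, including unconsumed messages. Put $Z_k=\bar z^{k\ell}$. Fix $k_0$, and let $V^{(k)}$ be the objective used in block $k$.

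**Lemma 2 (Dynamics of the network average).** Under the conditions of Theorem 3, there is a filtration $(\mathcal G_k)$ such that, for $k\le3J$,
$$Z_{k+1}=Z_k-s\nabla V^{(k)}(Z_k)+\sqrt{2sT}\,\xi_k+se_k,\qquad \mathbb E\|e_k\|^2=O(s).\tag{5}$$
Here $Z_k$ and $e_{k-1}$ are $\mathcal G_k$-measurable, and $\xi_k$ is standard Gaussian and independent of $\mathcal G_k$. At every activation $(i,t)$ in block $k$, we also have $\mathbb E\|z_i^t-Z_k\|^2=O(s)$.

*Proof.* **Step 1: mixing.** The masses evolve deterministically, as the law of a token that moves among clients and messages. Take $\ell\ge4\tau$, and consider any window of $\ell$ slots.

A token at a client stays there with probability at least $(1-\gamma)^\ell\ge1/4$. A token in a message ends the window at the receiver with probability at least $1/4$. Each client has at least $\ell/(2\tau)$ activations in the first $\ell-\tau$ slots. A token at a client therefore ends the window at a prescribed out-neighbor with probability at least
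$$\frac{\ell}{2\tau}\cdot\frac{\gamma}{d_{\max}}\cdot\frac14=\frac1{8\tau d_{\max}}.$$

After $\mathrm{diam}+1$ windows, a token from any location is thus at any prescribed client with probability at least $p_0$. The transition matrix over this period contracts zero-sum vectors by the factor $1-p_0$ in the $1$-norm. Moreover, every client always has mass at least $p_0$. After the first period this follows from the same bound, and during that period it follows from the retained part of the initial mass.

**Step 2: motion of the average.** Sending and consuming messages preserve the total numerator. Only the gradient and Gaussian terms change it, so
$$\|\bar z^t-\bar z^{t'}\|_{L^2}=O\big(\eta|t-t'|+\sqrt{\eta|t-t'|}\big).\tag{6}$$
In particular, $\|\bar z^t\|_{L^2}=O(n^5)$ throughout the run.

**Step 3: consensus.** The numerators follow the same transition matrices as the masses, with added gradient, Gaussian and rounding terms. The deviations $x_p^t-y_p^t\bar z^t$, indexed by locations $p$, start at zero. A unit term added at $p$ contributes the zero-sum vector $\mathbf 1_p-y/N$ to them.

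By Step 1, $z_i^t-\bar z^t$ is a linear combination of past added terms with deterministic coefficients. A term from slot $t'<t$ has a coefficient of magnitude at most
$$\frac2{p_0}(1-p_0)^{\lfloor(t-t'-1)/((\mathrm{diam}+1)\ell)\rfloor}.$$
These magnitudes, and their squares, sum to $O(\ell)$.

Let $C$ be the maximum of $\mathbb E\|z_i^t-\bar z^t\|^2$ over activations in the run. It is finite by induction on $t$. The gradient terms contribute $O(\ell^2\eta^2)$, and the Gaussian terms contribute $O(\ell\eta)$. The rounding errors are martingale differences with conditional variance $O(1+\|z_j^{t'}\|^2)$, and they are multiplied by $O(\gamma)$. They contribute $O(\ell\gamma^2)(n^{10}+C)$.

Hence $C\le O(s)+O(s^2)C$, which gives $C=O(s)$ for $n\ge\Gamma^{C_2}$. Together with (6), this proves the last claim.

**Step 4: one block.** Represent each $\sqrt\Delta\,\xi$ in Algorithm 1 as a sum of independent standard Gaussians $\xi_{i,t}$, one for each elapsed slot. Let $\mathcal G_k$ be generated by all randomness indexed by slots before $k\ell$, and set
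$$\xi_k=(N\ell)^{-1/2}\sum_i\sum_{t\in\text{block }k}\xi_{i,t}.$$
Define $e_k$ by (5). It has four sources.

- At most $2\tau$ Gaussians per client are applied across a block boundary. Their contribution to $e_k$ has second moment $O(\eta/s^2)=O(s)$.
- Each client's weights $\Delta$ sum to within $\tau$ of $\ell$. This contributes norm $O(1/\ell)$.
- Gradient sampling errors are martingale differences. They contribute second moment $O(1/\ell)$.
- Gradients are evaluated at $z_i^t$ instead of $Z_k$. By Step 3, this contributes second moment $O(s)$.

These bounds prove (5). ∎

### B.3 Lemma 3

Let $\operatorname{Ent}$ denote differential entropy. For a symmetric matrix $A$, let $A_-\succeq0$ be its negative part. Define
$$\mathcal F(Y)=\mathbb EV(Y)-T\operatorname{Ent}(Y),\qquad \mathcal S=\|\nabla V\|^2+\Lambda^{-1}\|(\nabla^2V)_-\|_F^2.$$

**Lemma 3 (Free-energy descent).** Let $Y$ have finite entropy and finite second moment. Let $Y'=Y-sq+\sqrt{2sT}\xi$, where $\xi$ is standard Gaussian and independent of $(Y,q)$. If $\mathbb E\|q-\nabla V(Y)\|^2=O(s)$ and $T\le1/16$, then
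$$\mathcal F(Y')\le\mathcal F(Y)-sT\,\mathbb E\mathcal S(Y')+O(sT^{3/2}).$$

*Proof.* Write $d'=d+1$. Both $Y'-Y$ and $q-\nabla V(Y')$ have $L^2$ norm $O(\sqrt s)$.

**Step 1: energy.** Expand $V$ to first order for the step $-sq$, and then to second order for the independent Gaussian step. The derivatives may be evaluated at $Y'$ at a total cost of $O(s^{3/2})$. This gives
$$\mathbb EV(Y')-\mathbb EV(Y)\le s\,\mathbb E\big[-\|\nabla V\|^2+T\operatorname{tr}\nabla^2V\big](Y')+O(s^{3/2}).\tag{7}$$

**Step 2: entropy.** Let $\beta$ be a vector field whose norm and Lipschitz constant are $O(1)$, and put $X=Y'-Y+s\beta(Y')$. Conditioning reduces entropy, and Gaussians maximize entropy for a given second moment. Thus
$$\operatorname{Ent}(Y'\mid Y)\ge\frac{d'}2\log(4\pi esT),\qquad \operatorname{Ent}(Y\mid Y')=\operatorname{Ent}(X\mid Y')\le\frac{d'}2\log\frac{2\pi e\,\mathbb E\|X\|^2}{d'}.$$
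The Gaussian noise and the second moments make $\operatorname{Ent}(Y')$ and $\operatorname{Ent}(Y'\mid Y)$ finite, so the chain rule applies. Using $\log x\le x-1$, we obtain
$$\operatorname{Ent}(Y)-\operatorname{Ent}(Y')=\operatorname{Ent}(Y\mid Y')-\operatorname{Ent}(Y'\mid Y)\le\frac{\mathbb E\|X\|^2-2sTd'}{4sT}.$$

Now $X=s(\beta(Y')-q)+\sqrt{2sT}\xi$. We have $\mathbb E\langle q,\xi\rangle=0$, and Gaussian integration by parts gives $\mathbb E\langle\beta(Y'),\xi\rangle=\sqrt{2sT}\,\mathbb E\operatorname{div}\beta(Y')$. Therefore
$$T\big(\operatorname{Ent}(Y)-\operatorname{Ent}(Y')\big)\le s\,\mathbb E\big[\tfrac14\|\beta-\nabla V\|^2+T\operatorname{div}\beta\big](Y')+O(s^{3/2}).\tag{8}$$

**Step 3: choice of the field.** Take
$$M=\frac{(\nabla^2V)_-}{2\Lambda}+2\sqrt T\,I,\qquad \beta=(2M-I)\nabla V.$$
The map $A\mapsto -A_-$ is the Frobenius projection onto a convex cone. Hence $M$ is Lipschitz, and $\|\operatorname{div}M\|=O(1)$ almost everywhere. Also $2\sqrt T I\preceq M\preceq I$.

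Adding (7) and (8) bounds $\mathcal F(Y')-\mathcal F(Y)$ by
$$s\,\mathbb E\big[-\nabla V^\top(2M-M^2)\nabla V+2T\operatorname{tr}(M\nabla^2V)+2T\langle\operatorname{div}M,\nabla V\rangle\big](Y')+O(s^{3/2}).$$
The three terms in brackets are at most, respectively,
$$-2\sqrt T\|\nabla V\|^2,\qquad -\frac T\Lambda\|(\nabla^2V)_-\|_F^2+O(T^{3/2}),\qquad \sqrt T\|\nabla V\|^2+O(T^{3/2}).$$
The claim follows from $\sqrt T\ge T$ and $\sqrt s=T^{3/2}$. ∎

## C Main Theorems and Proofs

### C.1 Proof of Theorem 1

By Lemma 1(ii), $V$ attains its minimum on $\Omega\times\mathbb R$, at some point $(w,u)$. Since $D(w^0)=0$, parts (i) and (ii) give
$$D(w)\le V(w,u)\le V(z^0)\le\mathcal A+C_0a.$$
At this point $\partial_uV=0$. Any coordinate with $r(w_j)\ge a$ lies in the interior of $[c_1,c_K]$, so Lemma 1(iii) would contradict minimality. Hence every coordinate is within $\sqrt a$ of a centroid. Let $a\to0$ and take a convergent subsequence. Its limit lies in $\mathcal Q$ and satisfies $D\le\mathcal A$. ∎

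### C.2 Proof of Theorem 2 and Proposition 4

**Step 1: upper bound.** Assumption 1 with $m=0$ gives $\partial_{jj}f_i\le h_0$. Since $f_i\ge0$, minimizing the quadratic upper bound along coordinate $j$ yields $(\partial_jf_i)^2\le2h_0f_i$.

Put $\alpha=\delta\sqrt{H_N}$ and $\tilde f_i=\sqrt{f_i+\alpha^2}$. Then
$$\|\nabla\tilde f_i\|_\infty\le\sqrt{h_0/2},\qquad \nabla^2\tilde f_i\preceq\frac{\nabla^2f_i}{2\tilde f_i}\preceq\frac{B+E}{2\alpha}.$$
Theorem 1 applies to these losses with $\zeta=\sqrt{2h_0}$ and profile $h_m/(2\alpha)$. Because $d\ge N$, we have $Nh_0\le H_N$. Thus
$$\sqrt{f_i(\hat w)}\le\sqrt{f_i(w^0)}+\alpha+10\delta\sqrt{2Nh_0}+\frac{\delta^2H_N}{\alpha}\le\sqrt{f_i(w^0)}+17\delta\sqrt{H_N}.$$

**Step 2: the hard losses.** Let $N'>N/2$ be the largest power of two not exceeding $N$. Let $v_1=\mathbf 1,v_2,\dots,v_{N'}\in\{\pm1\}^{N'}$ be the rows of a Sylvester–Hadamard matrix. Split $w-w^0$ into $m^*=\lfloor d/N'\rfloor$ groups $e^{(0)},\dots,e^{(m^*-1)}$ of $N'$ coordinates, ignoring any remainder. Define
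$$f_i(w)=\frac12\sum_{m<m^*}h_m\langle v_i,e^{(m)}\rangle^2\quad(i\le N'),\qquad f_i=0\quad(i>N').$$
Each nonzero Hessian is block diagonal, with blocks $h_mv_iv_i^\top$. Taking the first $m$ blocks as $B$ verifies Assumption 1. Orthogonality gives
$$\frac1{N'}\sum_{i\le N'}f_i(w)=\frac12\sum_{m<m^*}h_m\|e^{(m)}\|^2.\tag{9}$$
Since $N<2N'$, $\lceil d/N\rceil\le2m^*$ and the profile is nonincreasing,
$$N'\sum_{m<m^*}h_m\ge H_N/4.\tag{10}$$

**Step 3: a fixed dictionary.** Place every entry of $w^0$ at the midpoint of a largest gap. On $\mathcal Q$, each $\|e^{(m)}\|^2$ is at least $N'\delta^2/4$. By (9) and (10), $\max_if_i\ge\delta^2H_N/32$, which proves (b).

**Step 4: a learned dictionary.** Give each group of $w^0$ the entries $1/N',2/N',\dots,1$. Any $t$ of these points have total squared distance at least $(t^3-t)/(12N'^2)$ from any single value. If $w$ has at most $K$ distinct entries, convexity of $t^3$ and $N'\ge2K$ give
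$$\|e^{(m)}\|^2\ge\frac{N'^3/K^2-N'}{12N'^2}\ge\frac{N'}{16K^2}.$$
By (9) and (10), $\max_if_i\ge H_N/(128K^2)$, which proves (c).

**Step 5: the average-loss minimizer.** Let $[c,c+\delta]$ be a largest gap, and take $w^0=(c+\delta/4)\mathbf 1$. By (9), a minimizer $\hat w$ of $F$ on $\mathcal Q$ equals $c$ in every group with $h_m>0$. Hence
$$f_1(\hat w)=\frac{N'^2\delta^2}{32}\sum_{m<m^*}h_m\ge\frac{\delta^2NH_N}{256}.$$
This proves Proposition 4. ∎

### C.3 Proof of Theorem 3

Choose $C_1$ so that
$$\sqrt a\le\delta_0/4,\qquad C_0a+(G+1)ad+G\sqrt{ad}\le\epsilon/2.$$
In Steps 1–4, fix $k_0<n^{13}$.

**Step 1: an adapted sequence.** The error $e_k$ in (5) may depend on $\xi_k$. To remove this dependence, set $Y_{k+1}=Z_{k+1}-se_k$. For $k>k_0$,
$$Y_{k+1}=Y_k-sq_k+\sqrt{2sT}\,\xi_k,\qquad q_k=\nabla V(Z_k)-e_{k-1}.$$
The pair $(Y_k,q_k)$ is $\mathcal G_k$-measurable, and $\mathbb E\|q_k-\nabla V(Y_k)\|^2=O(s)$. Lemma 3 therefore applies.

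The first term is $Y_{k_0+1}=Z_{k_0}-s\nabla V(Z_{k_0})+\sqrt{2sT}\xi_{k_0}$. Its entropy is at least $\frac{d+1}2\log(4\pi esT)$, so
$$\mathcal F(Y_{k_0+1})\le\mathbb EV(Z_{k_0})+O(1/n).\tag{11}$$

**Step 2: a lower bound on free energy.** Put $\chi(w,u)=\|w-\Pi w\|_1+|u-D(w)|$. The function $D$ is $G$-Lipschitz, so Lemma 1(ii) gives
$$V\ge D(\Pi w)+\chi-(G+1)ad.$$
Also $\int e^{-\chi}=2(c_K-c_1+2)^d$. Nonnegativity of relative entropy yields $\operatorname{Ent}(Y)\le\mathbb E\chi(Y)+O(1)$. Writing $\omega_k$ for the model part of $Y_k$, and using $T\le1$, we obtain
$$\mathcal F(Y_k)\ge\mathbb ED(\Pi\omega_k)-(G+1)ad-O(T)\ge-O(1).\tag{12}$$

**Step 3: telescoping.** We have $JsT=n$ and $JsT^{3/2}=1/n$. Summing Lemma 3 and using (11) and (12) gives
$$\mathbb ED(\Pi\omega_{k^*})\le\mathbb EV(Z_{k_0})+(G+1)ad+O(1/n),\tag{13}$$
$$\mathbb E\mathcal S(Y_{k^*})\le\frac{\mathbb EV(Z_{k_0})+O(1)}{n}.\tag{14}$$

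**Step 4: rounding and agreement.** Call the outcome good if $r<a$ at every coordinate of $\omega_{k^*}$ and every model $w_i$ used for output is at distance less than $\delta_0/4$ from $\omega_{k^*}$.

If the first condition fails, Lemma 1(iii) shows that either $|\partial_uV|>1$ or $\nabla^2V$ has an eigenvalue at most $-a/(1+G^2)$. In both cases,
$$\mathcal S(Y_{k^*})\ge\frac{a^2}{\Lambda(1+G^2)^2}.$$
Markov's inequality and Lemma 2 now give
$$\mathbb P(\text{not good})=O\big(\mathbb E\mathcal S(Y_{k^*})+s\big).\tag{15}$$
On a good outcome, all clients output the same point of $\mathcal Q$, and it lies within $\sqrt{ad}$ of $\Pi\omega_{k^*}$. The oscillation of $D$ on $\Omega$ is $O(1)$. Hence
$$\mathbb ED(\hat w_i)\le\mathbb ED(\Pi\omega_{k^*})+G\sqrt{ad}+O\big(\mathbb P(\text{not good})\big).\tag{16}$$

**Step 5: part (a).** Here $V(Z_0)=V(z^0)\le\mathcal A+C_0a=O(1)$, by Lemma 1(i). Equations (13)–(16) show that the outputs disagree with probability $O(1/n)$ and that
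$$\mathbb ED(\hat w_i)\le\mathcal A+\epsilon/2+O(1/n).$$
A sufficiently large absolute constant $C_2$ completes this case.

**Step 6: part (b).** The function $U=V-\Psi(R)$ is convex, because $\psi$ is convex and increasing. Let $w^*$ minimize $D$ on $\Omega$, and put $z^*=(w^*,D(w^*)+\theta\sqrt{N/2})$.

Consider the run in which $\Psi(R)$ is never switched on. For $k\le n^{13}$, equation (6) gives $\|Z_k-z^*\|_{L^2}=O(n)$. By (5), convexity and Cauchy–Schwarz,
$$\mathbb E\|Z_{k+1}-z^*\|^2\le\mathbb E\|Z_k-z^*\|^2-2s\,\mathbb E[U(Z_k)-U(z^*)]+O(sT+ns^{3/2}).$$
Summing over $k<n^{13}$ gives $\mathbb EU(Z_{k_0})\le U(z^*)+O(1/n)$ for uniform $k_0$. The actual run agrees with this one until block $k_0$ begins. Lemma 1(i) therefore yields
$$\mathbb EV(Z_{k_0})\le\min_\Omega D+\mathcal A+C_0a+O(1/n).$$
Average (13)–(16) over $k_0$ and conclude as in Step 5. In both cases at most $3J$ blocks are used, which is $3n^{41}$ slots. ∎
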